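# The minimax Wasserstein cost of the Girsanov theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb Q$ be the law of a Brownian motion with an unknown, possibly path-dependent drift bounded by $K$. We observe $n$ Brownian paths with their Girsanov weights, and we want to recover $\mathbb Q$ in the Wasserstein distance $\mathscr W_p$ of the uniform norm. No reweighting of the sample has a worst-case error of smaller order than $(\log n)^{-1/2}$.

We prove that, for all fixed $p\geqslant1$ and $\varepsilon\in(0,1)$, the best worst-case error over all estimators is of order
$$\frac{K^2}{(\log n)^{3/2}}\qquad\text{when }1\leqslant K^2\leqslant(2-\varepsilon)\log n,$$
and of order $K$ when $K^2\geqslant(2+\varepsilon)\log n$. When the paths are drawn from $\mathbb Q$ itself, and we only know that its relative entropy is at most $\Lambda\in[1,\log n]$, the optimal error is of order $\Lambda^{1/p}(\log n)^{-1/2-1/p}$ for $1\leqslant p<2$. For fixed $K$, the rate $(\log n)^{-3/2}$ is also optimal when the proposal is a uniformly elliptic diffusion with bounded smooth coefficients. The proofs quantize the Kantorovich potentials instead of the paths.

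## 1. Introduction and statement of the results

### 1.1. Importance sampling on path space

Let $W_1,\dots,W_n$ be independent Brownian paths, and let $\mathbb Q$ have density $Z$ with respect to the Wiener measure $\mathbb W$. Importance sampling evaluates the weights $Z_i=Z(W_i)$ and replaces $\mathbb Q$ by
$$\widehat\mu_n=\frac{\sum_{i=1}^nZ_i\delta_{W_i}}{\sum_{i=1}^nZ_i}.$$
Chatterjee and Diaconis [9] showed that, for a fixed observable and a concentrated log-weight, this starts to work when $\log n$ exceeds the relative entropy $\mathrm d_{\rm KL}(\mathbb Q\mid\mathbb W)$. Following a finite-dimensional study with Goldman [12], Coste [11] measured the error on the whole law. When $\mathbb Q$ comes from a bounded Lipschitz drift, he proved that $\sqrt{\log n}\,\mathscr W_p(\widehat\mu_n,\mathbb Q)$ is asymptotically between two constants.

Neither constant depends on the drift. Indeed, every measure with $n$ atoms is already at distance at least $c(\log n)^{-1/2}$ from $\mathbb W$ itself [13]. This rate is therefore the price of discretizing a reference measure that we know exactly. It leaves open the price of the *change of measure*: how accurately do $n$ weighted paths determine $\mathbb Q$, and how does the answer depend on the size of the drift?

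**Contribution.** We answer this question up to constant factors, for every $p$, on both sides of the Chatterjee–Diaconis threshold. Below the threshold, the optimal error is the Brownian rate $(\log n)^{-1/2}$ multiplied by the ratio of the largest possible entropy to $\log n$. No regularity of the drift is needed. We also treat samples drawn from the target, and elliptic diffusions as proposals; the case of non-Brownian proposals was raised in [11, Section 2.2].

### 1.2. Notations

The exponent $p\geqslant1$ and the dimension $d\geqslant1$ are fixed. The space $\mathscr C$ of continuous paths $x:[0,1]\to\mathbb R^d$ with $x(0)=0$ carries the uniform norm $\Vert x\Vert$, and $\mathscr W_p$ is the associated Wasserstein distance. We write $x^1$ for the first coordinate of $x$, and $A^r$ for the open $r$-neighborhood of a set $A$. Throughout, $n$ is large and
$$L=\log n,\qquad\delta=L^{-3/2}.$$
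The constants $c,C>0$ may change from line to line. They may depend on $p$, $d$ and the fixed parameters $\varepsilon,\alpha$ below, and so may the meaning of "large". They do not depend on $n$, $K$ or $\Lambda$ unless we say so. We write $a\asymp b$ for $cb\leqslant a\leqslant Cb$.

### 1.3. Girsanov reweighting

Let $h:[0,1]\times\mathscr C\to\mathbb R^d$ be progressively measurable with $|h|\leqslant K$. The weak solution of $dX_t=h(t,X)dt+dW_t$, $X_0=0$, has law $\mathbb Q=Z\,\mathbb W$, where
$$Z=\exp\left(\int_0^1h(t,W)\,dW_t-\frac12\int_0^1|h(t,W)|^2dt\right).$$
We denote by $\mathscr Q_K$ the set of these laws. The largest relative entropy in $\mathscr Q_K$ is $K^2/2$. The *minimax risk* of a class $\mathscr Q$ is
$$\inf_{\widetilde\mu_n}\ \sup_{\mathbb Q\in\mathscr Q}\ \big(\mathbb E\,\mathscr W_p^p(\widetilde\mu_n,\mathbb Q)\big)^{1/p},$$
where $\widetilde\mu_n$ ranges over all probability measures on $\mathscr C$ that depend measurably on the data.

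**Theorem 1.1.** *Let $p\geqslant1$ and $\varepsilon\in(0,1)$. Let $\mathcal R_n(K)$ be the minimax risk of $\mathscr Q_K$ when the data are $(W_i,Z_i)_{i\leqslant n}$. For $n$ large,*
$$\mathcal R_n(K)\asymp\begin{cases}K^2(\log n)^{-3/2}&\text{if }1\leqslant K^2\leqslant(2-\varepsilon)\log n,\\ K&\text{if }K^2\geqslant(2+\varepsilon)\log n.\end{cases}$$
*In the first case, the rate is attained by an estimator which belongs to $\mathscr Q_K$ and uses the data only through $\widehat\mu_n$.*

For fixed $K$, an error $\eta$ thus requires $\log n\asymp\eta^{-2/3}$, whereas reweighting requires $\log n$ of order at least $\eta^{-2}$. As $K$ grows, the risk increases linearly in the entropy until it meets the Brownian rate. It then jumps from order $(\log n)^{-1/2}$ to order $(\log n)^{1/2}$ as $K^2/2$ crosses $\log n$.

### 1.4. Samples from the target

With samples from $\mathbb Q$, a bound on the entropy alone is enough when $p<2$. The exponent then depends on $p$.

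**Theorem 1.2.** *Suppose that the data are $n$ independent paths with law $\mathbb Q$, and that $n$ is large.*

1. *If $p\geqslant1$ and $1\leqslant K^2\leqslant2\log n$, the minimax risk of $\mathscr Q_K$ is of order $K^2(\log n)^{-3/2}$.*
2. *If $1\leqslant p<2$ and $1\leqslant\Lambda\leqslant\log n$, the minimax risk of $\{\mathbb Q:\mathrm d_{\rm KL}(\mathbb Q\mid\mathbb W)\leqslant\Lambda\}$ is of order*
$$\left(\frac{\Lambda}{\log n}\right)^{1/p}\frac1{\sqrt{\log n}}.$$

The restriction $p<2$ is necessary. Give a fraction $\omega$ of the Brownian paths the constant drift $\sqrt{2\Lambda/\omega}$ in the first coordinate. As $\omega\to0$, the sample cannot distinguish this mixture from $\mathbb W$. Yet the second moment of $x^1(1)$ shows that it stays at $\mathscr W_2$-distance at least $\sqrt{1+2\Lambda}-1$ from $\mathbb W$.

### 1.5. Non-Brownian proposals

Let $\mathbb P$ be the law of the solution of
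$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=0.$$
We assume that $b$ is bounded and Lipschitz, that the $d\times d$ matrix $\sigma$ is smooth and bounded together with all its derivatives, and that $\sigma\sigma^\top$ is uniformly positive definite. Let $\mathscr Q_K(\mathbb P)$ be the set of laws obtained by adding a drift $\sigma(X_t)h(t,X)$ with $|h|\leqslant K$.

**Theorem 1.3.** *Under these assumptions, fix $p\geqslant1$ and $K\geqslant1$. Suppose that the data are $n$ independent paths with law $\mathbb P$, together with their weights $d\mathbb Q/d\mathbb P$. Then the minimax risk of $\mathscr Q_K(\mathbb P)$ is of order $(\log n)^{-3/2}$, with constants depending also on $K$, $b$ and $\sigma$.*

## 2. Discussion

### 2.1. Limitations

Our estimator compares $\widehat\mu_n$ with the laws of the class on a very large finite family of test functions. It needs to know $K$ or $\Lambda$, and we do not claim that it can be computed efficiently.

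The lower bounds use path-dependent drifts. The upper bounds cover the Markovian drifts of [11], but need not be sharp for that smaller class. We do not identify limiting constants, we leave open the window $K^2\sim2\log n$, and we do not track the dependence on $K$ in Theorem 1.3.

### 2.2. Related work

The rate $(\log n)^{-1/2}$ for empirical measures of Brownian paths is in Boissard and Le Gouic [8]. He and Yuan [16] extend it to general Itô processes, and Coste [11] to Girsanov weights. These results concern atomic measures. In fixed dimension, Niles-Weed and Berthet [18] determine minimax Wasserstein rates for densities. There, the gain over the empirical measure comes from the smoothness of the density, which we do not assume.

The exponent $3/2$ appears in the lower bound $n^{-1/2}(\log n)^{-3/2}$ of Dereich, Müller-Gronbach and Ritter [14] for the randomized integration of one Lipschitz functional against a known diffusion law. Our lower bounds borrow from this line of work the partition of path space by the signs of the increments. We attach a random code to the cells in order to get the dependence on $K$.

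The $L^2$ approximation of Lipschitz functions under Gaussian measures is studied for Hilbert norms in [1, 6], and Austin [3] describes Lipschitz functions for the $\ell_\infty$ norm. By duality, an $L^2$ estimate controls $\mathscr W_1$, but with a factor $\Vert Z\Vert_{L^2}$ that is exponential in $K^2$. It does not give the right rate for $p>1$. The main new ingredient here, Theorem 3.1, deals with both issues: it applies to the potentials of the cost $\Vert x-y\Vert^p$, and its error has exponential tails.

Several classical ideas enter its proof. The rotation argument in Lemma 3.2 is that of Maurey and Pisier; see also Ledoux [17]. Iterating a spectral inequality over neighborhoods goes back to Gromov and Milman [15]. Describing a set by its low-degree moments is in the spirit of Chow [10]. The Hopf–Lax semigroup is a standard tool in transport inequalities [7]. Finally, our estimator is a minimum-distance estimator in the sense of Yatracos [20].

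## 3. A quantization argument for Kantorovich potentials

Given $R>0$, we call a pair $(\varphi,\psi)$ of functions on a normed space *admissible* if both take values in $[0,R^p]$ and
$$\varphi(x)-\psi(y)\leqslant\Vert x-y\Vert^p\qquad\text{for all }x,y.$$
This section proves the following result.

**Theorem 3.1 (Quantization of potentials).** *Let $\alpha\in(0,1)$ and $R=n^{\alpha/(4p)}$. For $n$ large, there is a family $\mathscr U$ of at most $\exp(n^\alpha)$ Borel functions $\mathscr C\to[0,R^p]$ with the following property. For every admissible pair $(\varphi,\psi)$, there are $u\in\mathscr U$ and a Borel function $\zeta:\mathscr C\to[0,R]$ such that*
$$\varphi-\zeta^p\leqslant u\leqslant\psi+\zeta^p\tag{3.1}$$
*and, for all $t\geqslant0$,*
$$\mathbb W(\zeta>t)\leqslant C\exp\big(-c\max(L^{3/2}t,\,L^2t^2)\big).\tag{3.2}$$

The idea is to record a few moments of the level sets of each potential. If two potentials have the same record, no low-degree polynomial can concentrate on a set where they lie on opposite sides of a level. Such a set doubles its measure each time it is enlarged by a distance of order $\delta$. This forces large disagreements to be exponentially rare.

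### 3.1. A Dirichlet form for the uniform norm

We first work on $\mathbb R^N$ with the standard Gaussian measure $\gamma$ and the norm $|z|_\rho=\max_j|z_j|/\rho_j$, where $\rho_1,\dots,\rho_N>0$. No constant will depend on $N$ or $\rho$.

Let $(P_\beta)_{\beta\in\mathbb N^N}$ be the orthonormal Hermite polynomials. We set
$$\deg\beta=\sum_j\rho_j\beta_j^{1/4},\qquad\mathcal E(g)=\sum_\beta\deg\beta\,\langle g,P_\beta\rangle^2.$$
The fractional power allows us to bound $\mathcal E$ by the first power of the gradient.

**Lemma 3.2.** *There is a universal constant $C_0$ such that every Lipschitz function $g:\mathbb R^N\to[0,1]$ satisfies*
$$\mathcal E(g)\leqslant C_0\int\sum_j\rho_j|\partial_jg|\,d\gamma.$$

*Proof.* Both sides are sums over the coordinates, so by Fubini's theorem we may assume $N=1$ and $\rho_1=1$. Let $G,G'$ be independent standard Gaussians, and put $G_\theta=G\cos\theta+G'\sin\theta$ and $\theta(s)=\arccos(e^{-s})$. Mehler's formula gives
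$$\mathbb E\big(g(G)-g(G_{\theta(s)})\big)^2=2\sum_k(1-e^{-ks})\langle g,P_k\rangle^2.$$
Since $0\leqslant g\leqslant1$, the left side is at most $\mathbb E|g(G)-g(G_{\theta(s)})|$. For each $\theta$, the variables $G_\theta$ and $\partial_\theta G_\theta$ are independent standard Gaussians. Integrating along the rotation therefore bounds this expectation by $\theta(s)\int|g'|d\gamma$.

Now integrate against $s^{-5/4}ds$. The integral of $1-e^{-ks}$ is a constant multiple of $k^{1/4}$, and that of $\theta(s)\leqslant C\min(1,\sqrt s)$ is finite. ∎

### 3.2. Thin sets

Fix $M>0$, and put
$$V=\operatorname{span}\{P_\beta:\deg\beta\leqslant M\},\qquad D=\dim V,\qquad r=8C_0/M.$$
A Borel set $A$ is *thin* if $\int_Aq^2d\gamma\leqslant\frac34\int q^2d\gamma$ for all $q\in V$. Borel subsets of thin sets are thin.

**Lemma 3.3.** *If $A$ is Borel, $j\geqslant1$ is an integer and $A^{jr}$ is thin, then $\gamma(A)\leqslant2^{-j}\gamma(A^{jr})$.*

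*Proof.* By iteration it suffices to treat $j=1$. Let $g=(1-\operatorname{dist}(\cdot,A)/r)_+$, and let $q$ be its orthogonal projection on $V$. As $g$ vanishes outside the thin set $A^r$,
$$\Vert q\Vert_2^2=\langle g,q\rangle\leqslant\sqrt{3/4}\,\Vert g\Vert_2\Vert q\Vert_2.$$
Hence $\Vert g-q\Vert_2^2\geqslant\Vert g\Vert_2^2/4\geqslant\gamma(A)/4$. Almost everywhere, $\sum_j\rho_j|\partial_jg|\leqslant r^{-1}\mathbf 1_{A^r}$. By Lemma 3.2,
$$\frac M4\gamma(A)\leqslant\mathcal E(g)\leqslant\frac{C_0}r\gamma(A^r)=\frac M8\gamma(A^r).\qquad∎$$

The *type* of a Borel set $A$ is the $D\times D$ array of integers
$$\left\lfloor2D\int_AP_\beta P_{\beta'}\,d\gamma\right\rfloor,\qquad\deg\beta,\ \deg\beta'\leqslant M.$$
The integrals lie in $[-1,1]$, so there are at most $(4D+1)^{D^2}$ types.

**Lemma 3.4.** *If $A$ and $A'$ have the same type, then $A\setminus A'$ is thin.*

*Proof.* The matrix of the quadratic form $q\mapsto\int(\mathbf 1_A-\mathbf 1_{A'})q^2d\gamma$ on $V$ has entries bounded by $1/(2D)$. Its operator norm is thus at most $1/2$. We conclude with $2\cdot\mathbf 1_{A\setminus A'}\leqslant1+\mathbf 1_A-\mathbf 1_{A'}$. ∎

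### 3.3. Quantization in Gauss space

**Proposition 3.5.** *There is a family $\mathscr V$ of Borel functions $\mathbb R^N\to[0,R^p]$ with*
$$\log|\mathscr V|\leqslant2\big((R/r)^p+1\big)D^2\log(4D+1)$$
*such that every admissible pair on $(\mathbb R^N,|\cdot|_\rho)$ satisfies (3.1) for some $u\in\mathscr V$ and some Borel $\zeta\geqslant0$ with $\gamma(\zeta>t)\leqslant Ce^{-ct/r}$. The constants depend only on $p$.*

*Proof.* **Definition of the family.** For $\psi:\mathbb R^N\to[0,R^p]$ and $t>0$, let
$$\psi_t(z)=\inf_{z'}\big\{\psi(z')+t^{1-p}|z-z'|_\rho^p\big\}.$$
These functions are upper semicontinuous, take values in $[0,R^p]$, and are nonincreasing in $t$. For an admissible pair, $\varphi\leqslant\psi_t\leqslant\psi$ when $t\leqslant1$. Convexity of the $p$th power gives
$$\psi_{s+t}(z)\leqslant\psi_s(z')+t^{1-p}|z-z'|_\rho^p.\tag{3.3}$$

The *record* of $\psi$ is the list of the types of the sets $\{\psi_\tau>ir^p\}$, for $\tau\in\{1/3,2/3\}$ and integers $0\leqslant i\leqslant(R/r)^p$. For all other integers $i$, this set does not depend on $\psi$. For each record that occurs, choose one function $\psi'$ with this record and put $\psi'_{1/2}$ in $\mathscr V$. This gives the bound on $|\mathscr V|$.

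We will show that if $\psi,\psi'$ have the same record and $\tau\in\{1/3,2/3\}$, then
$$\gamma\big(\psi_{\tau+1/6}-\psi'_{\tau-1/6}>C(jr)^p\big)\leqslant C2^{-j}\qquad\text{for all integers }j\geqslant1.\tag{3.4}$$
This is enough. Indeed, (3.1) holds with
$$u=\psi'_{1/2},\qquad\zeta^p=\max\big(0,\ \psi_{5/6}-\psi'_{1/2},\ \psi'_{1/2}-\psi_{1/6}\big).$$
The tail of $\zeta$ is bounded by using (3.4) once with $\tau=2/3$, and once with $\tau=1/3$ and the roles of $\psi,\psi'$ exchanged.

**Expansion of the disagreement sets.** For $0<t\leqslant1/6$, $a\geqslant r^p$ and $v\in\mathbb R$, define
$$S(t,a,v)=\{\psi_{\tau+t}>v+a\}\cap\{\psi'_{\tau-t}\leqslant v-a\}.$$
The interval $[v-a,v+a]$ contains a multiple $ir^p$. By monotonicity in time,
$$S(t,a,v)\subset\{\psi_\tau>ir^p\}\setminus\{\psi'_\tau>ir^p\},$$
so $S(t,a,v)$ is thin by Lemma 3.4.

Let $t\leqslant1/12$ and $b=t^{1-p}(jr)^p$. If $z\in S(2t,a+b,v)$ and $|z-z'|_\rho<jr$, then (3.3) gives
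$$\psi_{\tau+t}(z')\geqslant\psi_{\tau+2t}(z)-b>v+a,\qquad\psi'_{\tau-t}(z')\leqslant\psi'_{\tau-2t}(z)+b\leqslant v-a.$$
In other words, $S(2t,a+b,v)^{jr}\subset S(t,a,v)$. Set
$$I(t,a)=\int_{\mathbb R}\gamma(S(t,a,v))\,dv=\int\big(\psi_{\tau+t}-\psi'_{\tau-t}-2a\big)_+d\gamma.$$
Applying Lemma 3.3 for each $v$ and integrating, we obtain
$$I\big(2t,\,a+t^{1-p}(jr)^p\big)\leqslant2^{-j}I(t,a).\tag{3.5}$$

**Conclusion.** We first use (3.5) to bound $I$ independently of $R$. Let
$$I^*=\sup_{0<t\leqslant1/6}t^{p-1}I(t,r^p),$$
which is finite since $I\leqslant R^p$. We always have $I(2t,a)\leqslant I(2t,a+b)+2b$. With $j=\lceil p\rceil$, inequality (3.5) therefore yields
$$(2t)^{p-1}I(2t,r^p)\leqslant\tfrac12t^{p-1}I(t,r^p)+2^p(jr)^p\qquad(0<t\leqslant1/12).$$
Thus $I^*\leqslant I^*/2+Cr^p$, and $I^*\leqslant Cr^p$.

We now use (3.5) again, with $t=1/12$ and an arbitrary $j$:
$$I\big(1/6,\ r^p+12^{p-1}(jr)^p\big)\leqslant C2^{-j}r^p.$$
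Markov's inequality at height $r^p$ gives (3.4). ∎

### 3.4. Transfer to path space

Let $\mathbb P_0$ be a law on $\mathscr C$. A *chart with defect $\eta$* consists of the following Borel objects, which may depend on $n$:

- a set $G\subset\mathscr C$ with $\mathbb P_0(G^c)\leqslant\eta$;
- a label $\ell$ on $G$, taking at most $n^{\alpha/8}$ values;
- a map $\xi:G\to\mathbb R^N$, whose coordinates are split into levels $J_0,J_1,\dots$ with $|J_k|\leqslant d2^k$.

We require two properties, with constants independent of $n$. First, if $x,y\in G$ have the same label, then
$$\Vert x-y\Vert\leqslant C\delta+C\sum_k2^{-k/2}\max_{j\in J_k}|\xi_j(x)-\xi_j(y)|.\tag{3.6}$$
Second, for any Borel sets $A_l\subset\mathbb R^N$ indexed by the labels,
$$\mathbb P_0\big(x\in G:\xi(x)\in A_{\ell(x)}\big)\leqslant C\max_l\gamma(A_l)^{1/2}.\tag{3.7}$$

**Lemma 3.6.** *Suppose that $\mathbb P_0$ has a chart with defect $\eta$, and let $1\leqslant R\leqslant n^{\alpha/(4p)}$. For $n$ large, there is a family of at most $\exp(n^{3\alpha/4})$ Borel functions $\mathscr C\to[0,R^p]$ such that every admissible pair satisfies (3.1) for some $u$ in the family and some Borel $\zeta:\mathscr C\to[0,R]$ with*
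$$\mathbb P_0(\zeta>t)\leqslant Ce^{-ct/\delta}+\eta.$$

*Proof.* For an integer $k_0\geqslant0$, choose
$$\rho_j=2^{k/2-|k-k_0|/8}\quad(j\in J_k),\qquad M=2^{3k_0/2}.\tag{3.8}$$
Appendix A shows that $\log D\leqslant C2^{k_0}$, whatever the value of $N$. We may therefore take $2^{k_0}\asymp L$ with $D\leqslant n^{\alpha/8}$, and then $r\asymp\delta$.

The sum in (3.6) is at most $C|\xi(x)-\xi(y)|_\rho$. Hence there is $C_1\geqslant1$ such that paths with the same label satisfy
$$\Vert x-y\Vert^p\leqslant C_1\big(\delta^p+|\xi(x)-\xi(y)|_\rho^p\big).$$
Given an admissible pair and a label $l$, define on $\mathbb R^N$
$$\varphi^l(z)=\sup\big(\varphi(x)/C_1-\delta^p\big)_+,\qquad\psi^l(z)=\inf\psi(x)/C_1,$$
where $x$ ranges over the paths of $G$ with label $l$ and $\xi(x)=z$. If there are none, set $\varphi^l(z)=0$ and $\psi^l(z)=R^p$. This pair is admissible for $|\cdot|_\rho$. Proposition 3.5, which needs no measurability of the pair, provides $u_l\in\mathscr V$ and $\zeta_l$.

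On the paths with label $l$, set
$$u=\min\big(R^p,\ C_1u_l\circ\xi\big),\qquad\zeta^p=\min\big(R^p,\ C_1(\delta^p+\zeta_l^p\circ\xi)\big).$$
Outside $G$, set $u=0$ and $\zeta=R$. Then (3.1) holds, and (3.7) gives the tail bound. The logarithm of the number of possible functions $u$ is at most $n^{\alpha/8}\log|\mathscr V|\leqslant n^{3\alpha/4}$. ∎

### 3.5. Proof of Theorem 3.1

**The exponential tail.** Use a single label, and let $\xi(x)$ be the Lévy–Ciesielski coefficients of $x$ up to some dyadic level. Under $\mathbb W$ they are independent standard Gaussians, so (3.7) holds. In each coordinate, the Schauder functions of level $k$ have disjoint interiors of support and height at most $2^{-k/2}$.

Let $G$ be the set of paths within distance $\delta$ of their truncated expansion. Then (3.6) holds. We truncate so late that $\mathbb W(G^c)\leqslant e^{-R/\delta}$. Since $\zeta\leqslant R$, Lemma 3.6 gives (3.1) with
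$$\mathbb W(\zeta>t)\leqslant Ce^{-cL^{3/2}t}\qquad\text{for all }t\geqslant0.\tag{3.9}$$

**The Gaussian tail.** It remains to improve (3.9) for $t\geqslant CL^{-1/2}$, and here an ordinary quantization of the paths suffices. Let $H_s$ be the Cameron–Martin ball of radius $s$. As in [11, Section 3], the small-ball estimate $\mathbb W(\Vert x\Vert\leqslant L^{-1/2})\geqslant e^{-CL}$ and Gaussian isoperimetry give
$$\mathbb W\big(\operatorname{dist}(x,H_s)>L^{-1/2}\big)\leqslant e^{-s^2/8}\qquad(s\geqslant C\sqrt L).$$
By the Birman–Solomyak theorem [5], $H_1$ is covered by $e^{C/t}$ uniform balls of radius $t$. So $H_s$ is covered by $n^{\alpha/4}$ balls of radius $Cs/L$.

Let $\mathscr F$ collect the centers of these balls, for all powers of two $s\in[1,n]$. Let $\mathfrak q(x)$ be a Borel choice of closest point in $\mathscr F$. Then $|\mathscr F|\leqslant CLn^{\alpha/4}$, and
$$\mathbb W\big(\Vert x-\mathfrak q(x)\Vert>t\big)\leqslant e^{-cL^2t^2}\qquad(CL^{-1/2}\leqslant t\leqslant R).\tag{3.10}$$

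Given an admissible pair, define $\psi_{1/2}$ as before, now for the uniform norm. Let $a(x)$ be $\psi_{1/2}(\mathfrak q(x))$ rounded down to a multiple of $\delta^p$, and let
$$w(x)=2^{p-1}\Vert x-\mathfrak q(x)\Vert^p+\delta^p.$$
By (3.3) and the definition of $\psi_{1/2}$, we have $\varphi\leqslant a+w$ and $\psi\geqslant a-w$.

Replace $u(x)$ by its projection $u'(x)$ on the interval $[a(x)-w(x),a(x)+w(x)]$. It lies between $u(x)$ and $a(x)$, hence in $[0,R^p]$. Moreover,
$$u'\geqslant\min(u,a+w)\geqslant\varphi-\zeta^p\qquad\text{and}\qquad u'\geqslant a-w\geqslant\varphi-2w,$$
and the symmetric bounds hold with $\psi$. So (3.1) holds for $u'$ with the error $\min(\zeta,(2w)^{1/p})$. This error satisfies (3.2) by (3.9) and (3.10).

There are at most $((R/\delta)^p+1)^{|\mathscr F|}\leqslant\exp(n^{\alpha/2})$ possible functions $a$. Hence there are at most $\exp(n^\alpha)$ functions $u'$. ∎

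## 4. Proof of the main theorems in the Brownian case

### 4.1. Preliminaries

If $Z$ is the density of $\nu\in\mathscr Q_K$ and $q\geqslant1$, comparison with the exponential martingale of $qh$ gives
$$\int Z^qd\mathbb W\leqslant e^{q(q-1)K^2/2},\qquad\text{and hence}\qquad\nu(A)\leqslant e^{K^2/2}\,\mathbb W(A)^{1/2}.\tag{4.1}$$

For lower bounds, we use that any coupling of $\nu$ and $\nu'$ moves a mass at least $\nu(A)-\nu'(A^s)$ by a distance at least $s$:
$$\mathscr W_p^p(\nu,\nu')\geqslant s^p\big(\nu(A)-\nu'(A^s)\big).\tag{4.2}$$

For upper bounds, let $\mathscr U$ be as in Theorem 3.1, and put
$$\Vert\nu-\nu'\Vert_{\mathscr U}=\max_{u\in\mathscr U}\left|\int u\,d(\nu-\nu')\right|,\qquad T(x)=(2\Vert x\Vert)^p\,\mathbf 1_{2\Vert x\Vert>R}.$$
For any two probability measures $\nu,\nu'$, there is a function $\zeta$ satisfying (3.2) such that
$$\mathscr W_p^p(\nu,\nu')\leqslant\Vert\nu-\nu'\Vert_{\mathscr U}+\delta^p+\int(\zeta^p+T)\,d(\nu+\nu').\tag{4.3}$$

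To see this, note that $\Vert x-y\Vert^p\leqslant\min(\Vert x-y\Vert,R)^p+T(x)+T(y)$. By Kantorovich duality [19, Theorem 1.3], the optimal truncated cost is at most $\int\varphi\,d\nu-\int\psi\,d\nu'+\delta^p$ for some bounded continuous pair with $\varphi(x)-\psi(y)\leqslant\min(\Vert x-y\Vert,R)^p$. Add a constant to both functions so that $\inf\psi=0$, which forces $\varphi\leqslant R^p$. Replacing the pair by $(\varphi_+,\min(\psi,R^p))$ makes it admissible and does not decrease its value. Now (3.1) gives (4.3).

### 4.2. Proof of the lower bounds

#### 4.2.1. A family of drifts

Let $m=\lceil2\log_2n\rceil$ and $1\leqslant k\leqslant m$. Cut $[0,1/2]$ into $m$ equal intervals and $[1/2,1]$ into $k$ equal intervals. Let $g_1,\dots,g_m$ and $y_1,\dots,y_k$ be the corresponding increments of $x^1$, normalized to have variance one under $\mathbb W$. The *address* of $x$ is
$$a(x)=(\operatorname{sign}g_j)_{j\leqslant m}\in\{\pm1\}^m.$$
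To a table $\theta:\{\pm1\}^m\to\{\pm1\}^k$ we associate the law $\mathbb Q_\theta$ with density
$$Z_\theta(x)=\exp\big(\tfrac12\langle\theta(a(x)),y(x)\rangle-k/8\big).$$
Its drift is zero before time $1/2$ and has size $\sqrt{k/2}$ afterwards. Its relative entropy is $k/8$. Given the first half of the path, $y$ is a standard Gaussian vector shifted by $\theta(a(x))/2$.

Draw $\theta$ uniformly. In both sampling schemes, an observation involves $\theta$ only through its entry at the address of the observed path. Let us reveal these entries, of which there are at most $n$. The others then remain independent and uniform.

Let $\theta'$ be obtained by resampling the unrevealed entries. The data have the same joint law with $\theta'$ as with $\theta$. By the triangle inequality, the minimax risk of any class containing all the $\mathbb Q_\theta$ is at least
$$\tfrac12\big(\mathbb E\,\mathscr W_p^p(\mathbb Q_\theta,\mathbb Q_{\theta'})\big)^{1/p}.\tag{4.4}$$

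#### 4.2.2. Separation

Let $c_0=1/1600$, and set
$$s=\frac{c_0k}{2m\sqrt{2m}},\qquad A=\{x:\langle\theta(a(x)),y(x)\rangle\geqslant k/4\}.$$
With $\Phi$ the Gaussian distribution function, $\mathbb Q_\theta(A)=\Phi(\sqrt k/4)>0.59$.

Say that an address is *accessible* from $x$ if it agrees with $a(x)$ at every $j$ such that $|g_j(x)|\geqslant c_0k/m$. Moving $x$ by less than $s$ changes each $g_j$ by less than $c_0k/m$, and each $y_j$ by less than $1/8$. So if $x\in A^s$, some accessible address $a$ satisfies $\langle\theta(a),y(x)\rangle\geqslant k/8$.

Let $x$ have law $\mathbb Q_{\theta'}$. A given address $a$ is accessible with probability at most
$$2^{-m}(1+c_0k/m)^m\leqslant2^{-m}e^{c_0k}.$$
If $a$ is unrevealed, $\theta(a)$ is uniform and independent of $(\theta',x)$. Given $\theta'$ and the first half of $x$, the variable $\langle\theta(a),y(x)\rangle$ is then a sum of $k$ independent copies of $\pm\frac12+\mathscr N(0,1)$, with a fair sign. By symmetry and Chernoff's bound, it exceeds $k/8$ with probability at most $\min(1/2,e^{-k/160})$.

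Summing over the unrevealed and the revealed addresses, we get
$$\mathbb E\,\mathbb Q_{\theta'}(A^s)\leqslant e^{c_0k}\big(\min(1/2,e^{-k/160})+n2^{-m}\big).\tag{4.5}$$
The same argument gives the same bound for $\mathbb E\,\mathbb W(A^s)$.

Since $\min(1/2,e^{-k/160})\leqslant2^{-9/10}e^{-c_0k}$, the right side of (4.5) is less than $0.55$ for large $n$. By (4.2),
$$\mathbb E\,\mathscr W_p^p(\mathbb Q_\theta,\mathbb Q_{\theta'})\geqslant0.04\,s^p.$$
Take $k=\lceil K^2\rceil$. Then $k\leqslant m$, the laws $\mathbb Q_\theta$ belong to $\mathscr Q_K$, and $s\asymp K^2\delta$. With (4.4), this proves the lower bounds in the first cases of Theorems 1.1 and 1.2.

#### 4.2.3. Entropy balls

Take $k=m$, so that $s\asymp L^{-1/2}$. Let $\omega=\Lambda/m$ and $\nu_\theta=(1-\omega)\mathbb W+\omega\mathbb Q_\theta$. By convexity, the relative entropy of $\nu_\theta$ is at most $\Lambda$. The argument leading to (4.4) applies to this family.

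The bound (4.5) on $\mathbb E\,\mathbb W(A^s)$ is now exponentially small in $m$. Therefore
$$\mathbb E\big[\nu_\theta(A)-\nu_{\theta'}(A^s)\big]\geqslant0.04\,\omega-\mathbb E\,\mathbb W(A^s)\geqslant0.03\,\omega.$$
By (4.2), the risk is at least $c\,\omega^{1/p}s$. This is the second lower bound of Theorem 1.2.

#### 4.2.4. Above the threshold

Suppose $K^2\geqslant(2+\varepsilon)L$. Choose $t_0<1$ with $t_0^3(1+\varepsilon/2)>1$, and let $E=\{x^1(t_0)\geqslant Kt_0^2\}$. Then
$$\mathbb W(E)\leqslant e^{-K^2t_0^3/2}=o(1/n).$$
Define $\mathbb Q_+$ and $\mathbb Q_-$ by the following drift in the first coordinate. It equals $K$ until time $t_0$. Afterwards it equals $\pm K$ on $E$, and zero otherwise.

The two densities agree outside $E$. So with probability tending to one, they produce exactly the same data. On the other hand $\mathbb Q_\pm(E)\geqslant1/2$, so the means of $x^1(1)$ differ by at least $(1-t_0)K$. This proves $\mathcal R_n(K)\geqslant cK$.

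### 4.3. Proof of the upper bounds

Coupling a solution with its driving noise gives $\mathscr W_p(\mathbb W,\mathbb Q)\leqslant K$ for $\mathbb Q\in\mathscr Q_K$. The constant estimator $\mathbb W$ thus settles the second case of Theorem 1.1.

#### 4.3.1. The estimator

In the other cases, let $\mathscr Q$ be the class under consideration. For samples from $\mathbb Q$, we let $\widehat\mu_n$ denote the ordinary empirical measure.

As $\mathscr U$ is finite and its elements are bounded, $\mathscr Q$ has a finite subset which is $1/n$-dense for $\Vert\cdot\Vert_{\mathscr U}$. Let $\widetilde\mu_n$ be an element of this subset closest to $\widehat\mu_n$. Then
$$\Vert\widetilde\mu_n-\mathbb Q\Vert_{\mathscr U}\leqslant2\Vert\widehat\mu_n-\mathbb Q\Vert_{\mathscr U}+1/n.$$
We apply (4.3) to $\widetilde\mu_n$ and $\mathbb Q$, which both belong to $\mathscr Q$.

#### 4.3.2. The sampling error

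In Theorem 1.1, take $\alpha=\varepsilon^2/100$, $q=1+\varepsilon/4$ and $z_*=n^{1-\varepsilon/8}$. Since $qK^2/2\leqslant(1-\varepsilon/4)L$, estimate (4.1) gives
$$\mathbb E[Z\mathbf 1_{Z>z_*}]\leqslant\big(e^{qK^2/2}/z_*\big)^{q-1}\leqslant n^{-\varepsilon^2/32}.$$
By Lemma B.1,
$$\mathbb E\Vert\widehat\mu_n-\mathbb Q\Vert_{\mathscr U}\leqslant Cn^{\alpha/4}\big(n^{-\varepsilon^2/32}+n^{\alpha/2-\varepsilon/16}\big)=o(\delta^p).$$
In Theorem 1.2, take $\alpha=1/2$. The same lemma, with all weights equal to one and $z_*=1$, gives the bound $Cn^{-1/8}$.

#### 4.3.3. The quantization error for bounded drifts

If $\nu\in\mathscr Q_K$, then (3.2) and (4.1) give
$$\nu(\zeta>t)\leqslant\min\big(1,\ Ce^{K^2/2-ct/\delta}\big).$$
Integrating against $pt^{p-1}dt$ and using $K\geqslant1$, we obtain $\int\zeta^pd\nu\leqslant C(K^2\delta)^p$.

The norm of a Brownian path has Gaussian tails, so
$$\int T\,d\nu\leqslant Ce^{K^2/2-cR^2}=o(\delta^p)$$
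when $K^2\leqslant2L$. These bounds are uniform in $\nu$ and $\zeta$. Inserting them in (4.3) proves Theorem 1.1 and the first part of Theorem 1.2.

#### 4.3.4. The quantization error for entropy balls

Let $1\leqslant p<2$ and $\Psi(t)=\max(L^{3/2}t,L^2t^2)$. For all $t\geqslant0$,
$$t^p\leqslant L^{-1-p/2}\Psi(t).$$
By (3.2), $\int e^{c\Psi(\zeta)}d\mathbb W\leqslant C$ for some $c>0$. The entropy inequality $\int F\,d\nu\leqslant\mathrm d_{\rm KL}(\nu\mid\mathbb W)+\log\int e^Fd\mathbb W$ then gives, for every $\nu$ in the class,
$$\int\zeta^pd\nu\leqslant C\Lambda L^{-1-p/2}.$$
The same inequality gives $\int\Vert x\Vert^2d\nu\leqslant C\Lambda$. Hence $\int T\,d\nu\leqslant C\Lambda R^{p-2}$, which is negligible. Together with (4.3), this completes the proof of Theorem 1.2. ∎

## 5. Proof of the main theorem in the diffusion case

In this section, constants may depend on $K$, $b$ and $\sigma$.

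### 5.1. Preliminaries

Endow $\mathbb R^d$ with the Riemannian metric $(\sigma\sigma^\top)^{-1}$. Its distance $\mathsf d$ is comparable to the Euclidean one, and $\sigma(x)$ is an isometry from $\mathbb R^d$ onto the tangent space at $x$. Let $\mathbb P_0$ be the law of the Riemannian Brownian motion started at $0$. Every law in $\mathscr Q_K(\mathbb P)$ differs from $\mathbb P_0$ by a bounded drift, so its density is bounded in $L^2(\mathbb P_0)$.

We use two classical facts. The first is Aronson's estimate [2]: for $t\leqslant1$, the transition densities of $\mathbb P$ and $\mathbb P_0$ lie between
$$ct^{-d/2}e^{-C|x-y|^2/t}\qquad\text{and}\qquad Ct^{-d/2}e^{-c|x-y|^2/t}.$$

The second is the Minakshisundaram–Pleijel expansion [4, Section 2.5]. Let $p_t$ be the heat kernel of $\mathbb P_0$ with respect to the Riemannian volume. For every $J$, uniformly in $t\leqslant1$ and in $x,y$ close enough to each other,
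$$p_t(x,y)=(2\pi t)^{-d/2}e^{-\mathsf d(x,y)^2/2t}\big(1+O(t+\mathsf d(x,y)^2)\big)+O(t^J).\tag{5.1}$$
This is usually stated on compact manifolds. It is uniform here because the parametrix is local and its estimates only involve bounds on the metric, its inverse and its derivatives. The remainder is then controlled by Duhamel's formula and the contraction of the heat semigroup on $L^\infty$.

### 5.2. Proof of the lower bound

Define the address $a(x)$ as in Section 4.2, now with $m=\lceil C\log n\rceil$ intervals. Let $\Delta(x)$ be the smallest absolute value of the $m$ unnormalized increments.

By Aronson's estimate, conditionally on the past, each increment has a density bounded by $C\sqrt m$ and takes each sign with probability at most $1-c$. So we can choose the constant in $m$ such that every address has probability at most $1/(4n)$. A union bound then gives $\mathbb P(\Delta\geqslant c\delta)\geqslant3/4$ for $c$ small.

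For a table $\theta:\{\pm1\}^m\to\{\pm1\}$, define $\mathbb Q_\theta$ by adding the drift $c_1\theta(a(x))$ to the first coordinate after time $1/2$. For a small constant $c_1>0$, this law belongs to $\mathscr Q_K(\mathbb P)$. Under $\mathbb Q_\theta$, the Lipschitz functional
$$x^1(1)-x^1(1/2)-\int_{1/2}^1b^1(x(t))\,dt$$
equals $c_1\theta(a(x))/2$ plus a martingale increment with bounded conditional variance. Let $F$ be its truncation at a large constant. Given the first half of the path, the mean of $\theta(a(x))F(x)$ is then at least $c_1/4$.

The function
$$f(x)=\theta(a(x))\min(\Delta(x),\delta)\,F(x)$$
is $C$-Lipschitz, because $\Delta$ vanishes wherever the address changes. For any other table $\theta'$,
$$C\,\mathscr W_1(\mathbb Q_\theta,\mathbb Q_{\theta'})\geqslant\int f\,d(\mathbb Q_\theta-\mathbb Q_{\theta'})\geqslant\frac{c_1}2\int\min(\Delta,\delta)\,\mathbf 1_{\theta(a)\neq\theta'(a)}\,d\mathbb P.$$
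Draw $\theta,\theta'$ as in Section 4.2.1. The revealed addresses have total mass at most $1/4$, so the right side has expectation at least $c\delta$. We conclude with (4.4).

### 5.3. Proof of the upper bound

We construct a chart for $\mathbb P_0$ with $\alpha=1/2$ and defect $L^{-5p}$. It is a Lévy–Ciesielski expansion along geodesics.

#### 5.3.1. The chart

Choose $k_1$ with $2^{k_1}\leqslant\sqrt L<2^{k_1+1}$. Let $r_k=A_0\sqrt{k2^{-k}}$, where $A_0$ is a large constant. Let $G$ be the set of paths such that $\Vert x\Vert\leqslant L$ and
$$\mathsf d\big(x(i2^{-k}),\,x((i+1)2^{-k})\big)\leqslant r_k\qquad\text{for all }k\geqslant k_1,\ 0\leqslant i<2^k.\tag{5.2}$$
For $A_0$ large,
$$\mathbb P_0(G^c)\leqslant Ce^{-cL^2}+C\sum_{k\geqslant k_1}2^ke^{-cA_0^2k}\leqslant L^{-5p}.$$

The label of $x$ is the list of the points $x(i2^{-k_1})$, rounded to the lattice $\delta\mathbb Z^d$. There are at most $(CL/\delta)^{d\sqrt L}=n^{o(1)}$ labels.

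Choose $k_2>k_1$ with $\sum_{k>k_2}r_k\leqslant\delta$. Let $k_1<k\leqslant k_2$ and $t=2^{-k}$, and let $s\in(0,1)$ be an odd multiple of $t$. Write $x_\pm=x(s\pm t)$, and let $o$ be their geodesic midpoint. We define $\xi_s\in\mathbb R^d$ through normal coordinates at $o$:
$$x(s)=\Gamma\big(x_-,x_+,\sqrt{t/2}\,\xi_s\big),\qquad\Gamma(x_-,x_+,v)=\exp_o(\sigma(o)v).$$
The coordinates of these vectors $\xi_s$ form the level $J_k$.

#### 5.3.2. Verification of (3.6)

Near the set $\{x_-=x_+,\ v=0\}$, the map $\Gamma$ has uniformly bounded second derivatives. At $(x,x,0)$ its differential is
$$(\dot x_-,\dot x_+,\dot v)\mapsto\tfrac12(\dot x_-+\dot x_+)+\sigma(x)\dot v.$$
For $x,y\in G$, let $\Delta_k$ be the largest Euclidean distance between $x$ and $y$ on the dyadic grid of level $k$. The mean value theorem on the convex set $\{|x_--x_+|+|v|\leqslant Cr_k\}$ gives
$$\Delta_k\leqslant(1+Cr_k)\Delta_{k-1}+C2^{-k/2}\max_{j\in J_k}|\xi_j(x)-\xi_j(y)|.$$
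The product of the factors $1+Cr_k$ is bounded. If the labels agree, then $\Delta_{k_1}\leqslant C\delta$. Finally, $\Vert x-y\Vert\leqslant\Delta_{k_2}+C\delta$ by (5.2). This proves (3.6).

#### 5.3.3. Verification of (3.7)

Condition on the grid of level $k-1$, and suppose that it satisfies (5.2). The new points of level $k$ are independent, with densities
$$z\mapsto\frac{p_t(x_-,z)\,p_t(z,x_+)}{p_{2t}(x_-,x_+)}.$$
We restrict this density to the region $\Omega$ where $\mathsf d(z,x_\pm)\leqslant r_k$. There the Gaussian factors in (5.1) are bounded below by a fixed power of $t$, so the additive error is absorbed by taking $J$ large.

In normal coordinates at $o$, the points $x_\pm$ and $z$ have coordinates $\pm w$ and $v$. We have $\mathsf d(x_-,x_+)=2|w|$ and $\mathsf d(z,x_\pm)^2=|v\mp w|^2+O(r_k^4)$. The volume element is $(1+O(r_k^2))\,dv$. The exponent in the density is therefore
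$$-\frac{|v-w|^2+|v+w|^2}{2t}+\frac{|w|^2}t+O(r_k^4/t)=-\frac{|\xi_s|^2}2+O(k^22^{-k}).$$
The prefactor $(\pi t)^{-d/2}$ becomes $(2\pi)^{-d/2}$ in the variable $\xi_s$. So, with respect to the standard Gaussian measure $\gamma_d$, the restricted law of $\xi_s$ has a density $\chi$ which vanishes outside $\Omega$ and equals $1+O(k^22^{-k})$ on $\Omega$.

Since $|w|\leqslant r_{k-1}/2\leqslant r_k/\sqrt2$, the region $\Omega$ contains $\{|\xi_s|\leqslant A_0\sqrt k/3\}$. Thus $\gamma_d(\Omega^c)\leqslant C4^{-k}$ for $A_0$ large. Using $\int\chi\,d\gamma_d\leqslant1$, we get
$$\int\chi^2d\gamma_d\leqslant1+\int(\chi-1)^2d\gamma_d\leqslant1+Ck^44^{-k}.$$

Now condition on the grid of level $k_1$, which determines the label. The law of $\xi$, restricted to the event that (5.2) holds up to level $k_2$, has as its density the product of the factors $\chi$. Integrating from the finest level to the coarsest, its squared norm in $L^2(\gamma)$ is at most
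$$\prod_k\big(1+Ck^44^{-k}\big)^{2^k}\leqslant C.$$
The Cauchy–Schwarz inequality gives (3.7).

### 5.4. Conclusion

Apply Lemma 3.6 with $R=L$, and call $\mathscr U$ the resulting family. The proof of (4.3) is unchanged, and its function $\zeta\leqslant L$ now satisfies
$$\mathbb P_0(\zeta>t)\leqslant Ce^{-ct/\delta}+L^{-5p}.$$
For $\nu\in\mathscr Q_K(\mathbb P)$, the Cauchy–Schwarz inequality and the Gaussian tail of $\Vert x\Vert$ give
$$\int(\zeta^p+T)\,d\nu\leqslant C\delta^p+CL^pL^{-5p/2}+Ce^{-cL^2}\leqslant C\delta^p.$$
The weights have a bounded second moment. Lemma B.1 with $z_*=n^{1/4}$ then gives $\mathbb E\Vert\widehat\mu_n-\mathbb Q\Vert_{\mathscr U}\leqslant CL^pn^{-1/8}$. The estimator of Section 4.3.1 therefore has risk at most $C\delta$, which proves Theorem 1.3. ∎

## Appendix A. Counting Hermite polynomials

We prove that $\log D\leqslant C2^{k_0}$ for the weights (3.8). For $v>0$,
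$$\sum_{i\geqslant0}e^{-vi^{1/4}}\leqslant1+\int_0^\infty e^{-vx^{1/4}}dx=1+24v^{-4}.$$
Hence, for every $s>0$,
$$D\leqslant e^{sM}\sum_\beta e^{-s\deg\beta}\leqslant e^{sM}\prod_j\big(1+24(s\rho_j)^{-4}\big).$$
Take $s=2^{-k_0/2}$. The level $k_0+i$ has at most $d2^{k_0+i}$ coordinates, and on it $s\rho_j=2^{i/2-|i|/8}$. Therefore
$$\log D\leqslant2^{k_0}\Big(1+d\sum_{i\in\mathbb Z}2^i\log\big(1+24\cdot2^{-2i+|i|/2}\big)\Big).$$
The terms of the series are $O(2^{-i/2})$ as $i\to+\infty$ and $O(|i|2^i)$ as $i\to-\infty$, so it converges.

## Appendix B. A uniform averaging estimate

**Lemma B.1.** *Let $\widehat\mu_n$ be the self-normalized importance sampling measure for $\mathbb Q$, built from $n$ independent samples $X_i$ with positive weights $Z_i$ of mean one. If $\mathscr U$ is a finite family of measurable functions with values in $[0,B]$, then for every $z_*>0$,*
$$\mathbb E\Vert\widehat\mu_n-\mathbb Q\Vert_{\mathscr U}\leqslant4B\left(\mathbb E[Z_1\mathbf 1_{Z_1>z_*}]+\sqrt{\frac{2z_*\log(2|\mathscr U|)}n}\right).$$

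*Proof.* Consider first the unnormalized averages $n^{-1}\sum_iZ_iu(X_i)$. The weights above $z_*$ contribute at most $2B\,\mathbb E[Z_1\mathbf 1_{Z_1>z_*}]$ to the expected maximal deviation.

The remaining weights satisfy $\mathbb E[Z_1^2\mathbf 1_{Z_1\leqslant z_*}]\leqslant z_*$. By symmetrization and the maximal inequality for Rademacher sums, they contribute at most $2B\sqrt{2z_*\log(2|\mathscr U|)/n}$.

Normalizing changes each average by at most $B\,|n^{-1}\sum_iZ_i-1|$. This is the deviation for the constant function $B$, so it obeys the same bound. ∎
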